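\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\TV}{\mathrm{TV}}

\title{Asymptotic Normality of the Posterior in Hidden Markov Models without Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the posterior of an $S$-state hidden Markov model is asymptotically normal if the transition matrix $(q_{ab})$ varies with the sample size $n$. The emission densities are fixed, smooth, and identifiable from their mixtures, and their likelihood ratios satisfy a fourth moment condition. The rows of the matrix have Dirichlet priors. We work on the event, assumed to have non-vanishing probability, that every state is occupied for a fixed fraction of the time. Mixing, irreducibility and stationarity are not assumed. Let $q^*_{ab}$ be the probability of the most likely path from $a$ to $b$ whose length is $1$ modulo $S!$. Apart from the largest entry of each row, the posterior spread of $q_{ab}$ has exact order $(q^*_{ab}/n)^{1/2}+1/n$. The Bernstein--von Mises theorem holds if and only if $nq_{ab}^2/q^*_{ab}\to\infty$ for every transition allowed by the prior. The proof rests on a testing condition whose constants do not involve the mixing time.
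\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) with finitely many states are often fitted to data in which regimes last a long time, some transitions are much rarer than others, or a regime never returns \cite{Ham,Chib}. The classical theory of the likelihood \cite{BP,BR,BRR} and of the posterior \cite{dGS} fixes an ergodic transition matrix and lets the sample size $n$ grow. It does not say how small a transition probability can be, relative to $n$, before the normal approximation fails. We answer this question for models in which the emission densities are regular and distinguishable and every state is well represented in the sample.

Wang and Srivastava \cite{WS} proposed deriving the Bernstein--von Mises theorem for HMMs from a testing condition. Their tests come from a transportation inequality. Their bound on its constant has order $(1+D)^2$, where
\begin{equation}\label{eq:D}
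D=\sum_{t\ge1}\max_{a,a'}\|Q^t(a,\cdot)-Q^t(a',\cdot)\|_{\TV}
\end{equation}
measures the mixing time of the transition matrix $Q$, and the error exponents of the tests are inversely proportional to that constant. They also assume uniform contraction of the filter and local asymptotic normality. For a chain that switches with probability $\varepsilon$, such bounds resolve parameter changes of order $1/(\varepsilon\sqrt n)$ at best. We show that the correct orders are $n^{-1/2}$ for the emission parameters and $(\varepsilon/n)^{1/2}$ for the switching probabilities.

Gassiat and Rousseau \cite{GR} allow the prior to charge slowly mixing chains, with a true matrix that is fixed and positive. Abraham, Gassiat and Naulet \cite{AGN} find minimax rates for two-state models near independence, with a spectral gap bounded below. Zhang and Weinberger \cite{ZW} obtain estimation rates in a symmetric two-state Gaussian model with arbitrary switching probability. Filtering of slowly switching chains with known parameters is studied in \cite{KZ,Chi}. We know of no earlier criterion for posterior normality that covers general sequences of transition matrices.

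Our main result is such a criterion. If the chain were observed, $q_{ab}$ could be estimated with error of order $(q_{ab}/n)^{1/2}$. When it is hidden, a jump from $a$ to $b$ can be confused with a quick passage through other states. We prove that, up to constants, this is the only loss: $q_{ab}$ is replaced in the error by the probability $q^*_{ab}$ of the most likely route from $a$ to $b$. Under the assumptions of Section~\ref{sec:main}, the posterior is asymptotically normal if and only if
\[
nq_{ab}^2/q^*_{ab}\longrightarrow\infty\qquad\text{for every allowed transition }(a,b).
\]
This can fail even though the mixing time is $o(n)$ and every transition is made polynomially many times. The key step is a test that counts jumps from $a$ to $b$ only at times when the surrounding observations make such a jump plausible. A screening rule at several scales keeps the frequency of these times at order $q^*_{ab}$, with no logarithmic loss.

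Section~\ref{sec:setup} defines the model and the path weights and states a forgetting bound. Section~\ref{sec:main} gives the assumptions, the testing condition and its consequences for the posterior. All proofs are in Section~\ref{sec:proofs}.

\section{Setup and Background}\label{sec:setup}

Let $\X=\{1,\dots,S\}$ with $S\ge2$, and let $\mathcal Y$ be a standard Borel space with a $\sigma$-finite measure $\mu$. The parameter is $\theta=(\gamma,Q)\in\Theta$, where $\gamma=(\gamma_1,\dots,\gamma_S)$ ranges over $\Gamma\subset(\mathbb R^d)^S$ and $Q=(q_{ab})$ ranges over all stochastic matrices. Under $\PP_\theta$, the chain $(X_t)_{t\ge0}$ has transition matrix $Q$ and a known initial law $\rho$. Given the chain, the $Y_t$ are independent with densities $g(\cdot\mid\gamma_{X_t})$. The likelihood of $Y_1^n=(Y_1,\dots,Y_n)$ is
\[
p_\theta=\sum_{x_0,\dots,x_n}\rho(x_0)\prod_{t=1}^n q_{x_{t-1}x_t}\,g(Y_t\mid\gamma_{x_t}).
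\]
The true parameter is $\theta_0=(\gamma_0,Q_0)$, where $\gamma_0$ is fixed and $Q_0=(q_{0,ab})$ depends on $n$. We write $\PP_0=\PP_{\theta_0}$ and $g_a=g(\cdot\mid\gamma_{0a})$.

Put $r=S!$. The \emph{lifted chain} $(X_t,\ t\bmod r)$ has $\bar S=rS$ states.

\begin{definition}
Let $Q$ have entries in $[0,1]$. The weight of a path $x_0,\dots,x_k$ is $\prod_{t=1}^k q_{x_{t-1}x_t}$, which is $1$ if $k=0$. For lifted states $(a,i)$ and $(b,j)$, let $W_Q((a,i),(b,j))$ be the largest weight of a path from $a$ to $b$ whose length is congruent to $j-i$ modulo $r$. Set
\[
q^*_{ab}=W_Q((a,0),(b,1)).
\]
\end{definition}

The maximum is attained by a path of length less than $\bar S$, and
\begin{equation}\label{eq:super}
q_{ab}\le q^*_{ab}\le1,\qquad W_Q(\xi,\xi')\,W_Q(\xi',\xi'')\le W_Q(\xi,\xi'').
\end{equation}
The function $-\log W_Q$ is a discrete form of the quasipotential of Freidlin and Wentzell \cite{FW}. The congruence matters only for nearly periodic chains. If the diagonal of $Q$ is bounded away from zero, then $q^*_{ab}$ is comparable to the largest weight of any path from $a$ to $b$.

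In each row of $Q_0$ choose a largest entry and call it the \emph{reference entry}. The \emph{coordinates} $\theta_e$ of $\theta$ are the $Sd$ components of $\gamma$ and the non-reference entries of $Q$. We use the maximum norm $|\cdot|$. Put $q^*_{0,e}=1$ for an emission coordinate, and define the scales and the local parameter by
\begin{equation}\label{eq:h}
\sigma_e=\Bigl(\frac{q^*_{0,e}}{n}+\frac1{n^2}\Bigr)^{1/2},\qquad h_e=\frac{\theta_e-\theta_{0,e}}{\sigma_e}.
\end{equation}

In place of mixing of the hidden chain, we use the fact that informative observations make the conditional chain mix.

\begin{theorem}\label{thm:forget}
Suppose that $g_1,\dots,g_S$ are linearly independent. There are $c,C>0$, depending only on these densities, with the following property. For every $Q$, every $\rho$ and all $0\le s<t\le n$, under $\PP=\PP_{(\gamma_0,Q)}$,
\[
\EE\sum_{a,b}\bigl|\PP(X_s=a,X_t=b\mid Y_1^n)-\PP(X_s=a\mid Y_1^n)\PP(X_t=b\mid Y_1^n)\bigr|\le Ce^{-c(t-s)}.
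\]
\end{theorem}

Exponential forgetting of the filter, uniformly in the transitions, is due to Golowich, Moitra and Rohatgi \cite{GMR}. Theorem~\ref{thm:forget} is the version for the smoother that we need. We give a short proof using the submultiplicativity argument of Benoist, Fraas, Pautrat and Pellegrini \cite{BFPP}.

\section{Main results}\label{sec:main}

For a prior $\Pi$, the posterior is $\Pi(d\theta\mid Y_1^n)\propto p_\theta\,\Pi(d\theta)$. Fix $\eta\in(0,1)$ and define
\[
N_a=\sum_{t=1}^n1\{X_t=a\},\qquad \Omega_n=\{N_a\ge\eta n\text{ for all }a\in\X\}.
\]
A remainder is $o_P(1)$ \emph{on} $\Omega_n$ if its product with $1_{\Omega_n}$ tends to zero in $\PP_0$-probability. For $x\in\X$ let $\|f\|_x=(\int|f|^4g_x^{-3}\,d\mu)^{1/4}$. Our assumptions are as follows.

\begin{enumerate}[label=($A_{\arabic*}$)]
\item\label{a1} The set $\Gamma$ is compact, with $\gamma_0$ in its interior. The emission densities are positive, jointly measurable, and $L^1(\mu)$-continuous in the parameter. There are $\mathbb R^d$-valued functions $\dot g_a$ such that, for every $a$ and for $x=a$,
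\begin{equation}\label{eq:smooth}
\|g_a\|_x+\|\dot g_a\|_x<\infty,\qquad \|g(\cdot\mid\gamma_{0a}+v)-g_a-v^\top\dot g_a\|_x=O(|v|^2)\quad(v\to0).
\end{equation}
\item\label{a2} Either \eqref{eq:smooth} holds for all pairs $(a,x)$, or $q_{0,ab}+1/n\ge\eta\,q^*_{0,ab}$ for all $a,b,n$.
\item\label{a3} The $S(d+1)$ functions formed by the $g_a$ and the components of the $\dot g_a$ are linearly independent. If $\sum_aw_ag(\cdot\mid\gamma_a)=\sum_aw^0_ag_a$ for some $\gamma\in\Gamma$ and probability vectors $w,w^0$ with $w^0$ positive, then $\gamma=\gamma_0$.
\item\label{a4} $\PP_0(\Omega_n)\ge\eta$ for all large $n$.
\item\label{a5} A fixed set $\mathcal E\subset\X^2$ of allowed transitions contains the support of $Q_0$. Under $\Pi$, the rows of $Q$ are independent Dirichlet vectors on the allowed entries, with fixed parameters $\alpha_{ab}>0$. Independently, $\gamma$ has a continuous density on $\Gamma$ that is positive at $\gamma_0$.
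\end{enumerate}

Assumptions \ref{a1}--\ref{a3} hold for every $Q_0$ in the Poisson and Gaussian location families, provided that the $\gamma_{0a}$ are distinct and $\Gamma$ contains no other relabelling of $\gamma_0$. The second alternative in \ref{a2} admits Gaussian emissions with arbitrary unequal variances when no indirect route is much more likely than the direct one.

Under the first alternative in \ref{a2}, Assumption \ref{a4} is the only restriction on the transition matrix, apart from its membership in the model. It holds, with $\PP_0(\Omega_n)\to1$, if the stationary probabilities are at least $2\eta$ and $D=o(n)$. For small $\eta$ it also holds in reducible change-point models that start in state $1$ and move from $a$ to $a+1$ with probability of order $1/n$. We do not treat states that occupy a vanishing fraction of the sample, or emission densities that merge as $n$ grows.

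\begin{theorem}[Testing condition]\label{thm:test}
Assume \ref{a1}, \ref{a3} and \ref{a4}. For every $\varepsilon>0$ there are tests $\phi_n=\phi_n(Y_1^n)$ and constants $c,C>0$ such that, for all large $n$,
\[
\EE_0(\phi_n1_{\Omega_n})\le\varepsilon,\qquad \EE_\theta(1-\phi_n)\le C\exp(-c|h|^{1/2})\quad\text{for all }\theta\in\Theta .
\]
The constants depend only on $\varepsilon$, $\eta$, $S$ and the emission model.
\end{theorem}

The alternatives include all periodic and reducible matrices.

Call the sequence $Q_0$ \emph{settled} if the positions of the reference entries do not depend on $n$ and each sequence $nq^*_{0,e}$ either tends to infinity or is bounded. Every subsequence has a settled subsequence. A coordinate is \emph{regular} in the first case and \emph{sparse} in the second. Let $\G$ be the set of regular coordinates, which contains all the emission coordinates. Let $\theta^\circ$ be obtained from $\theta$ by setting its regular coordinates to their true values.

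\begin{theorem}[Local expansion]\label{thm:lan}
Assume \ref{a1}--\ref{a4} and let $Q_0$ be settled. There are vectors $\Delta_n=O_P(1)$ and symmetric matrices $J_n$, functions of $Y_1^n$ and $\theta_0$, such that for every sequence of parameters in $\Theta$ with bounded $h$,
\begin{equation}\label{eq:lan}
\frac{p_\theta}{p_{\theta_0}}=\exp\Bigl(h_\G^\top\Delta_n-\tfrac12h_\G^\top J_nh_\G\Bigr)\frac{p_{\theta^\circ}}{p_{\theta_0}}+o_P(1)\quad\text{on }\Omega_n.
\end{equation}
For large $n$, the eigenvalues of $J_n$ lie between two positive constants that depend only on $\eta$, $S$ and the emission model. Moreover $J_n=\sum_a(N_a/n)J_{n,a}+o_P(1)$ on $\Omega_n$, with bounded deterministic matrices $J_{n,a}$.
\end{theorem}

The vector $\Delta_n$ is the normalized score, and $J_{n,a}$ is the information per observation in a block that starts from $a$ and has its last state revealed. Both are computed at a matrix within $1/n$ of $Q_0$. If no coordinate is sparse, then $\theta^\circ=\theta_0$ and \eqref{eq:lan} is the usual quadratic expansion.

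A coordinate is \emph{free} if it is an emission coordinate or belongs to $\mathcal E$. The other coordinates of $h$ vanish under the prior.

\begin{corollary}[Posterior convergence]\label{cor:rate}
Assume \ref{a1}--\ref{a5}. For every $M_n\to\infty$ and every free coordinate $e$,
\[
\Pi(|h|>M_n\mid Y_1^n)=o_P(1),\qquad \sup_{t\in\mathbb R}\Pi(|h_e-t|\le1/M_n\mid Y_1^n)=o_P(1)\qquad\text{on }\Omega_n.
\]
If $h\to0$ along a sequence of parameters, the total variation distance between the laws of $Y_1^n$ under $\theta$ and $\theta_0$ tends to zero.
\end{corollary}

Thus $\sigma_e$ is the exact posterior scale, and no procedure can detect changes of smaller order. In the next two statements, $\Delta_n$ and $J_n$ are restricted to the free regular coordinates.

\begin{corollary}[Posterior shape]\label{cor:shape}
Assume \ref{a1}--\ref{a5}, let $Q_0$ be settled, and put $z_e=q_{0,e}/\sigma_e$ for transition coordinates. On $\Omega_n$, the marginal posterior of the free regular coordinates of $h$ is within $o_P(1)$ in total variation of the law with density proportional to
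\[
\exp\Bigl(h^\top\Delta_n-\tfrac12h^\top J_nh\Bigr)\prod_{e\in\G\cap\mathcal E}(z_e+h_e)^{\alpha_e-1}1\{z_e+h_e>0\}.
\]
\end{corollary}

\begin{corollary}[Bernstein--von Mises theorem]\label{cor:bvm}
Assume \ref{a1}--\ref{a5}. The total variation distance from the posterior of the free coordinates to the set of all normal distributions is $o_P(1)$ on $\Omega_n$ if and only if
\begin{equation}\label{eq:crit}
\min_{(a,b)\in\mathcal E}\ \frac{n\,q_{0,ab}^2}{q^*_{0,ab}}\longrightarrow\infty,
\end{equation}
where $0/0=0$. If \eqref{eq:crit} holds and $Q_0$ is settled, the normal law approximating the posterior of $h$ is $N(J_n^{-1}\Delta_n,J_n^{-1})$. If in addition $Q_0$ has $D=o(n)$, the restriction to $\Omega_n$ can be dropped, and $J_n^{-1/2}\Delta_n$ converges in law to a standard normal vector.
\end{corollary}

When all transitions are allowed, \eqref{eq:crit} implies $n\min q_{0,ab}\to\infty$ and hence $D=o(n)$. Three examples illustrate the criterion. In each, the emissions are Poisson or Gaussian with known variance, all transitions are allowed, $\varepsilon\to0$, and \ref{a4} is in force.
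\begin{enumerate}
\item If all off-diagonal entries have order $\varepsilon$, the posterior is asymptotically normal exactly when $n\varepsilon\to\infty$, however slowly.
\item Let $S=3$, $q_{12}=q_{21}=q_{23}=q_{32}=\varepsilon$ and $q_{13}=q_{31}=\varepsilon^3$. Then $q^*_{13}\asymp\varepsilon^2$ and the condition is $n\varepsilon^4\to\infty$. For $\varepsilon=n^{-0.3}$ the chain mixes in time of order $n^{0.3}$ and jumps from $1$ to $3$ on the order of $n^{0.1}$ times, yet normality fails.
\item Let $S=2$ and $q_{11}=\varepsilon$. If $q_{22}=1/2$, then $q^*_{11}\asymp1$ and the condition is $n\varepsilon^2\to\infty$. If $q_{22}=\varepsilon$, the chain is nearly periodic, $q^*_{11}=\varepsilon$, and the condition is $n\varepsilon\to\infty$.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

The positive constants $c,C$ may change from line to line, and $n$ is taken large. By the linear independence in \ref{a3}, there are bounded functions $u_a:\mathcal Y\to\mathbb R$ and $\psi_a:\mathcal Y\to\mathbb R^d$ biorthogonal to the family $(g_a,\dot g_a)_a$. Since $\int\dot g_a\,d\mu=0$, we may arrange that $\sum_au_a=1$. By \ref{a1},
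\begin{equation}\label{eq:dual}
\begin{split}
\EE_\theta\{u_a(Y_t)\mid X_t=x\}&=1\{x=a\}+O(|\gamma-\gamma_0|^2),\\
\EE_\theta\{\psi_a(Y_t)\mid X_t=x\}&=1\{x=a\}(\gamma_a-\gamma_{0a})+O(|\gamma-\gamma_0|^2).
\end{split}
\end{equation}

\subsection*{Proof of Theorem \ref{thm:forget}}

We need only bounded functions with $\int u_ag_x\,d\mu=1\{x=a\}$. For a matrix $B$, let $[B]$ be the sum of the absolute values of its $2\times2$ minors. This is submultiplicative by the Cauchy--Binet formula, and $[B]^{1/2}\le\sum_{a,b}|B_{ab}|$. Put
\[
K(y_1^k)=\prod_{t=1}^k\bigl\{\operatorname{diag}(g_a(y_t))_a\,Q\bigr\},\qquad f(k)=\int[K(y_1^k)]^{1/2}\,d\mu^k .
\]
Then $f(k+l)\le f(k)f(l)$ and $f(k)\le S$.

First start the chain with $X_1$ uniform. Let $\pi_k(a)=\PP(X_1=a\mid Y_1^k)$, and let $\chi_k(a,b)$ be the covariance of $1\{X_1=a\}$ and $1\{X_{k+1}=b\}$ given $Y_1^k$. Then
\[
\chi_k(a,b)=\EE\bigl[\{\pi_{k+1}(a)-\pi_k(a)\}u_b(Y_{k+1})\mid Y_1^k\bigr].
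\]
Since $\pi_k(a)$ is a bounded martingale, $\sum_k\EE\chi_k(a,b)^2\le C$. The conditional law $B$ of $(X_1,X_{k+1})$ is $K(Y_1^k)$ divided by $S$ times the density of $Y_1^k$. It differs from a matrix of rank one by $\chi_k$, so $[B]\le C\max|\chi_k|$. Hence $f(k)=S\,\EE[B]^{1/2}$ satisfies $\sum_kf(k)^4\le C$. It follows that $f(k_0)\le1/2$ for some $k_0\le C$, and so $f(k)\le Ce^{-ck}$.

Now take any initial law and $1\le s<t\le n$, and let $B$ be the law of $(X_s,X_t)$ given $Y_1^n$. The difference between $B_{ab}$ and the product of its marginals is $\sum_{a',b'}(B_{ab}B_{a'b'}-B_{ab'}B_{a'b})$. Since $[B]\le1$, the quantity to be bounded is at most $4\EE[B]^{1/2}$. The joint density of $(X_s,X_t,Y_1^n)$ has the form
\[
A_a(y_1^{s-1})\,K(y_s^{t-1})_{ab}\,A'_b(y_t^n),\qquad \int\sum_aA_a=1,\quad\int\sum_bA'_b=S.
\]
Therefore $\EE[B]^{1/2}\le Sf(t-s)$. The case $s=0$ follows from the case $s=1$, because the chain is Markov given $Y_1^n$. \hfill$\square$

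\subsection*{A reference model}

The remaining proofs compare the true chain with one that is restarted at rate $1/n$. Define $\tilde\theta=(\gamma_0,\widetilde Q)$ by
\[
\tilde q_{ab}=(1-1/n)\,q_{0,ab}+1/(nS),
\]
and write $\tP=\PP_{\tilde\theta}$ and $\tilde p=p_{\tilde\theta}$. On events determined by $(X_0^n,Y_1^n)$,
\begin{equation}\label{eq:dom}
\PP_0\le(1-1/n)^{-n}\,\tP\le4\tP .
\end{equation}
If $\upsilon$ is the uniform law on $\X$, the stationary law of $\widetilde Q$ is $\nu=n^{-1}\sum_{t\ge0}(1-1/n)^t\upsilon Q_0^t$. Since $\upsilon\ge\rho/S$, Assumption \ref{a4} gives
\[
\nu_a\ge\frac{\EE_0N_a}{4Sn}\ge\eta':=\frac{\eta^2}{4S}.
\]
Write $W=W_{\widetilde Q}$ and $\beta_{ab}=\tilde q^*_{ab}$, and put $\beta_e=1$ for emission coordinates. Optimal paths have length less than $\bar S$, so
\begin{equation}\label{eq:beta}
|\tilde\theta-\theta_0|\le1/n,\qquad|\beta_e-q^*_{0,e}|\le\bar S/n,\qquad\beta_e\ge1/(nS),\qquad\sigma_e^2\asymp\beta_e/n .
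\end{equation}
Reference entries have $\beta_{ab}\ge1/(2S)$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}[label=(\alph*)]
\item For any stochastic $Q$, the lifted chain started at $\xi$ visits $\zeta$ by time $t$ with probability at most $C(1+t)^{\bar S}W_Q(\xi,\zeta)$.
\item $W(\xi,\zeta)\le CW(\zeta,\xi)^{1/\bar S}$ for all lifted states $\xi,\zeta$.
\item Every state lies on a closed path of length $r$ with $\widetilde Q$-weight at least $c$.
\item Let $L\equiv1\pmod r$, $L\le\log^3n$, $k=\lfloor n/L\rfloor$ and $s\in\{0,1\}$. Then $k^{-1}\sum_{j=0}^{k-1}1\{X_{jL+s}=a\}-N_a/n\to0$ in $L^2(\tP)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Erase the loops of a trajectory from $\xi$ to $\zeta$. This leaves a self-avoiding path whose steps are made at increasing times. There are at most $C(1+t)^{\bar S}$ choices of path and times, and each has probability at most $W_Q(\xi,\zeta)$.

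(b) Put $p=W(\xi,\zeta)$. Every step of an optimal path has probability at least $p$, and the lifted chain has stationary probabilities $\nu_a/r\ge c$. If a set contains $\zeta$ but not $\xi$, the stationary flow into it is therefore at least $cp$. The flow out of it is the same, so some transition leaving it has probability at least $c'p$. Hence $\xi$ can be reached from $\zeta$ by such transitions, and $W(\zeta,\xi)\ge(c'p)^{\bar S}$.

(c) Given $a$, choose $b$ with $\tilde q_{ab}\ge1/S$. The argument of (b), applied to the unlifted chain, closes this step into a cycle of length at most $S$ and weight at least $c$. Its length divides $r$, so it can be repeated.

(d) Let $f=1_{\{a\}}$, $n_0=\lceil n^{1/4}\rceil$, and $A_s=k^{-1}\sum_{j<k}f(X_{jL+s})$ for $0\le s\le rL$. The bounded variables $f(X_{(j+n_0)L+s})-\widetilde Q^{n_0L+s}f(X_{jL})$ are orthogonal when their indices $j$ differ by at least $n_0+r$. Thus
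\[
A_s=k^{-1}\sum_{j<k}\widetilde Q^{n_0L+s}f(X_{jL})+O_{L^2}\bigl(\sqrt{n_0/k}\bigr).
\]
By (c), $\widetilde Q^r=cI+(1-c)Q'$ with $Q'$ stochastic and $0<c\le1/2$. Its powers are binomial mixtures of powers of $Q'$, which gives $|\widetilde Q^{t+r}f-\widetilde Q^tf|\le Ct^{-1/2}$. Hence $A_s-A_0\to0$ uniformly over multiples $s$ of $r$.

Also $A_{s+L}=A_s+O(1/k)$. Since $L\equiv1$, for each $s\le L$ there is $i<r$ such that $r$ divides $s+iL$. So $A_s-A_0\to0$ uniformly over $s\le L$. Finally, $N_a/n$ is the average of $A_1,\dots,A_L$ up to $O(L/n)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:test}}

For $\theta=(\gamma,Q)$, let $\delta=\theta-\tilde\theta$ in coordinates. Define $\overline W$ and $\bar\beta_e$ in the same way as $W$ and $\beta_e$, using the entrywise maximum of $Q$ and $\widetilde Q$. If $|\delta|\le1$, then $|\delta_e|\le\bar\beta_e$. Put $c_0=\eta'/(16r)$. The following lemma supplies one statistic for each coordinate.

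\begin{lemma}\label{lem:stat}
For each coordinate $e$ there are an integer $L\le C\log n$ with $L\equiv1\pmod r$, a function $F=F(Y_1^L)$ with $|F|\le C$, and a function $\kappa:\X\to[0,1]$ with $\sum_x\nu_x\kappa(x)\ge c_0$, such that for $|\delta|\le n^{-1/4}$ and all $x\in\X$,
\begin{align}
\bigl|\EE_\theta(F\mid X_1=x)-L\kappa(x)\delta_e\bigr|&\le\tfrac18c_0\eta\,L\,\bar\beta_e^{1/2}|\delta|,\label{eq:drift}\\
\EE_\theta(F^2\mid X_1=x)&\le CL\bar\beta_e.\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
A small constant $p_0$ is chosen below. For an emission coordinate of state $a$, take the corresponding component of $\psi_a(Y_1)$. For $e=(a,b)$ with $\beta_e>p_0$, take
\begin{equation}\label{eq:plain}
F=u_a(Y_1)\{u_b(Y_2)-\tilde q_{ab}\}.
\end{equation}
In both cases \eqref{eq:dual} gives the claim with $L=r+1$ and $\kappa=1_{\{a\}}/L$. It remains to treat $e=(a,b)$ with $p:=\beta_e\le p_0$. Write $\hat a=(a,0)$ and $\hat b=(b,1)$.

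\medskip\noindent\emph{Step 1: Construct the screening rule.}
For a set $B$ of lifted states, let $u_B(t)$ be the sum of $u_x(Y_t)$ over the $x$ with $(x,t\bmod r)\in B$. Then $u_B(t)+u_{B^c}(t)=1$. Say that a sequence of distinct times $t_1,t_2,\dots$ \emph{passes the check} $(B,l)$ if
\[
\sum_{s=1}^ku_B(t_s)\le K+k/4\qquad\text{for all }k\le l .
\]
Condition on the hidden chain. By \eqref{eq:dual} and Hoeffding's bound, there is $\lambda>0$, not depending on $K$, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If the lifted states at $t_1,\dots,t_l$ are outside $B$, the check fails under $\gamma_0$ with probability at most $Ce^{-cK}$.
\item If the lifted states at $t_1,\dots,t_k$ are in $B$, with $k\le l$, and $|\gamma-\gamma_0|\le n^{-1/4}$, the check is passed with probability at most $C_Ke^{-\lambda k}$.
\end{enumerate}
Fix $K$ so that the bound in (i) is at most $1/(4\bar S+4)$.

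Let $\ell$ be the least multiple of $r$ with $\ell\ge2\lambda^{-1}\log(1/p)$. By \eqref{eq:beta}, $\ell\le C\log n$. Define
\[
V^+(\xi)=-\log\max\{W(\xi,\hat b),p\},\qquad V^-(\xi)=-\log\max\{W(\hat a,\xi),p\}.
\]
Let $A$ be the set of lifted states that can be reached from $\hat a$ by transitions of $\widetilde Q$-probability greater than $p^{1/\bar S}$. Then $\hat b\notin A$, since $W(\hat a,\hat b)=p$. The stationary flows into and out of $A$ are equal, so every transition between $A$ and $A^c$, in either direction, has probability at most $Cp^{1/\bar S}$.

Let $t$ be a multiple of $r$ and let $V_0$ be a large constant. Let $G_t^+$ be the indicator that the times $t+2,t+3,\dots$ pass the check $(A,\ell)$ and all the checks
\[
\bigl(\{V^+\ge v\},\ \lceil2v/\lambda\rceil\bigr),\qquad v\ge V_0\text{ a value taken by }V^+ .
\]
Define $G_t^-$ in the same way from the times $t-1,t-2,\dots$, with $A^c$ and $V^-$ in place of $A$ and $V^+$. Every check has length at most $\ell$. The product $G_t=G_t^-G_t^+$ does not involve $Y_t$ or $Y_{t+1}$.

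\medskip\noindent\emph{Step 2: Show that the rule accepts a fixed proportion of the jumps.}
By Lemma~\ref{lem:chain}(b), $V^+(\xi)\ge v$ implies $W(\hat b,\xi)\le Ce^{-v/\bar S}$. By Lemma~\ref{lem:chain}(a), the reference chain started at $\hat b$ enters $\{V^+\ge v\}$ within $\lceil2v/\lambda\rceil$ steps with probability at most $C(1+v)^{\bar S}e^{-v/\bar S}$. It enters $A$ within $\ell$ steps with probability at most $C\ell p^{1/\bar S}$.

Take $V_0$ large and $p_0$ small, so that these probabilities sum to at most $1/4$. Together with (i), this gives $\tP(G_t^+=1\mid X_{t+1}=b)\ge1/2$. The time reversal of the stationary lifted chain has path weights from $\xi$ to $\zeta$ at most $W(\zeta,\xi)/\eta'$. The same argument therefore gives $\tP(G_t^-=1\mid X_t=a)\ge1/2$ when the chain starts from $\nu$.

\medskip\noindent\emph{Step 3: Bound the probability of acceptance under $\theta$.}
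Condition on the hidden chain. Let $\xi_s$ be the lifted state at time $t+1+s$, and put $v_s=\min_{0\le i\le s}V^+(\xi_i)$. Let $\tau$ be the first $s\ge0$ at which $\lambda s\ge2v_s$ or $v_s<V_0$. Then $\tau\le\ell$.

If $\tau\ge1$, the check at level $v_{\tau-1}$ is part of the rule, its length exceeds $\tau-1$, and its set contains $\xi_1,\dots,\xi_{\tau-1}$. By (ii), $G_t^+=1$ with conditional probability at most $Ce^{-\lambda\tau}$. This bound is trivial for $\tau=0$. The definition of $\tau$ gives $e^{-\lambda\tau/2}\le e^{V_0-v_\tau}$, and $v_\tau=V^+(\xi_s)$ for some $s\le\tau$. Hence
\[
\PP_\theta(G^+_t=1\mid X)\le C\sum_{s=0}^\ell e^{-\lambda s/2}e^{-V^+(\xi_s)} .
\]
The same bound holds for $G_t^-$, with $V^-$ and the lifted states at times $t-s$. The two indicators are independent given $X$. By \eqref{eq:super} and $p\le\bar\beta_e$,
\[
e^{-V^-(\xi)}\,\overline W(\xi,\zeta)\,e^{-V^+(\zeta)}\le\bar\beta_e\qquad\text{for all }\xi,\zeta.
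\]
Lemma~\ref{lem:chain}(a) now yields, for $t>\ell$,
\begin{equation}\label{eq:gate}
\PP_\theta(G_t=1\mid X_1=x)\le C\sum_{s,s'\ge0}e^{-\lambda(s+s')/2}(2+s+s')^{\bar S}\,\bar\beta_e\le C\bar\beta_e .
\end{equation}

\medskip\noindent\emph{Step 4: Define the statistic.}
Put $L=3\ell+1$ and $\mathcal T=\{\ell+r,\ell+2r,\dots,2\ell\}$, and let
\begin{gather*}
H=\sum_{t\in\mathcal T}G_t\,u_a(Y_t)u_b(Y_{t+1}),\\
k_\theta(x)=\sum_{t\in\mathcal T}\PP_\theta(G_t^-=1,X_t=a\mid X_1=x)\,\PP_\theta(G_t^+=1\mid X_{t+1}=b),\\
F=H-\tilde q_{ab}\sum_xk_{\tilde\theta}(x)u_x(Y_1),\qquad \kappa=k_{\tilde\theta}/L .
\end{gather*}
Step 2 gives $\sum_x\nu_x\kappa(x)\ge\ell\eta'/(4rL)\ge c_0$.

Suppose that $G_t=G_{t'}=1$, where $t,t'\in\mathcal T$ and $k=t'-t-2\ge1$. Add the checks $(A,\ell)$ and $(A^c,\ell)$ over the times $t+2,\dots,t'-1$. This gives $k\le2K+k/2$. Hence at most $4K+3$ terms of $H$ are nonzero, and $|H|\le C$. The second term of $F$ is at most $C\ell p$ in absolute value, and $\ell p\le1$ for small $p_0$. So $|F|\le C$, and \eqref{eq:var} follows from \eqref{eq:gate}.

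Given $X$, the variables $G_t$, $Y_t$ and $Y_{t+1}$ are independent. By \eqref{eq:dual}, \eqref{eq:gate} and the Markov property,
\[
\EE_\theta(F\mid X_1=x)=k_{\tilde\theta}(x)\delta_e+q_{ab}\{k_\theta(x)-k_{\tilde\theta}(x)\}+O(\ell\bar\beta_e|\delta|^2).
\]
The one-step laws of $(X_t,Y_t)$ under $\theta$ and $\tilde\theta$ differ by at most $C|\delta|$ in total variation, so $|k_\theta-k_{\tilde\theta}|\le C\ell^2|\delta|$. Also
\[
q_{ab}\le p+|\delta_e|\le(p^{1/2}+n^{-1/8})\,\bar\beta_e^{1/2}.
\]
The error in \eqref{eq:drift} is therefore at most $C(\ell p^{1/2}+\ell n^{-1/8})L\bar\beta_e^{1/2}|\delta|$, where $C$ does not depend on $p_0$. A small $p_0$ completes the proof.
\end{proof}

We also need a bounded function $\Psi$, with values in a Euclidean space, such that
\begin{equation}\label{eq:inverse}
\Bigl|\int\Psi\sum_a\{w_ag(\cdot\mid\gamma_a)-w_a^0g_a\}\,d\mu\Bigr|\ge c|\gamma-\gamma_0|
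\end{equation}
for all $\gamma\in\Gamma$ and all probability vectors $w,w^0$ with $\min_aw_a^0\ge\eta$. Take increasing finite partitions that generate the $\sigma$-field of $\mathcal Y$. We claim that the vector of cell indicators of one of them works.

Otherwise, for each $j$ there are $\gamma,w,w^0$ whose two mixtures differ on the $j$th partition by less than $|\gamma-\gamma_0|/j$ in total variation. Along a convergent subsequence the limiting mixtures agree, so $\gamma\to\gamma_0$ and $w-w^0\to0$ by \ref{a3}. Divide by $|\gamma-\gamma_0|+|w-w^0|$ and pass to a further subsequence. By \ref{a1}, the limit is a nontrivial linear relation among the $g_a$ and $\dot g_a$. This contradicts \ref{a3}.

For a statistic $F$ with block length $L$, put $k=\lfloor n/L\rfloor$ and call $\sum_{j<k}F(Y_{jL+1}^{(j+1)L})$ its \emph{block sum}. Let $T_e$ be the block sum of the statistic in Lemma~\ref{lem:stat}. For a constant $R\ge1$, let $\phi_n=1$ if any of the following occurs.
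\begin{enumerate}[label=(T\arabic*)]
\item The distance from $n^{-1}\sum_t\Psi(Y_t)$ to the set of vectors $\sum_aw_a^0\int\Psi g_a\,d\mu$, with $w^0$ as above, exceeds $n^{-1/3}$.
\item For a block length in use and some state $x$, $k^{-1}\sum_{j<k}u_x(Y_{jL+1})<\eta/2$.
\item For some $(a,b)$, the block sum of \eqref{eq:plain}, with $L=r+1$, exceeds $n^{2/3}$ in absolute value.
\item For some $e$, $|T_e|>R(n\beta_e)^{1/2}$.
\end{enumerate}

\noindent\emph{Type I error.}
Under $\tP$, the intersections of (T1) and (T2) with $\Omega_n$ have vanishing probability, by conditional independence and Lemma~\ref{lem:chain}(d). The block sums are martingales, so (T3) has vanishing probability, and (T4) has probability at most $C/R^2$ by \eqref{eq:var}. In view of \eqref{eq:dom}, a large $R$ gives the required level.

\medskip\noindent\emph{Type II error for distant alternatives.}
If $|\gamma-\gamma_0|>n^{-1/4}$, then \eqref{eq:inverse} and Hoeffding's inequality given $X$ show that (T1) occurs except with probability $Ce^{-c\sqrt n}$.

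Suppose that $|\gamma-\gamma_0|\le n^{-1/4}$. Let $E$ be the event that, for each block length in use, every state occurs at least $\eta k/4$ times among the $X_{jL+1}$, $j<k$. By (T2), \eqref{eq:dual} and Hoeffding's inequality,
\[
\PP_\theta(\phi_n=0,E^c)\le Ce^{-cn/\log n}.
\]
Decompose each block sum into its drift $\sum_j\EE_\theta\{F(Y_{jL+1}^{(j+1)L})\mid X_{jL+1}\}$ and a martingale with bounded increments. If $|\delta_{ab}|>n^{-1/4}$ for some $(a,b)$, the drift in (T3) is at least $cn^{3/4}$ in absolute value on $E$. Azuma's inequality then gives $\PP_\theta(\phi_n=0,E)\le Ce^{-c\sqrt n}$. Since $|h|\le Cn$ on $\Theta$, all these bounds have the required form.

\medskip\noindent\emph{Type II error for close alternatives.}
Let $|\delta|\le n^{-1/4}$. Put $\mathsf d=\max_e|\delta_e|\bar\beta_e^{-1/2}$, so that $\mathsf d\ge|\delta|$, and let $e$ attain the maximum. On $E$ we have $\sum_j\kappa(X_{jL+1})\ge c_0\eta k/4$. By \eqref{eq:drift}, the drift of $T_e$ is at least $cn\mathsf d\bar\beta_e^{1/2}$ in absolute value.

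If $\sqrt n\,\mathsf d\ge CR$, acceptance on $E$ forces the martingale part to exceed half this amount. Its total conditional variance is at most $Cn\bar\beta_e$, and $\mathsf d\bar\beta_e^{1/2}=|\delta_e|\le\bar\beta_e$. Bernstein's inequality for martingales \cite{Fre} gives $\PP_\theta(\phi_n=0,E)\le2e^{-cn\mathsf d^2}$. With a prefactor depending on $R$, this holds for all $\mathsf d$.

It remains to compare $\mathsf d$ with $h$. All entries, including the reference entries, satisfy $|q_{ab}-\tilde q_{ab}|\le C\mathsf d\bar\beta_{ab}^{1/2}$ and $\max(q_{ab},\tilde q_{ab})\le\bar\beta_{ab}^{1/2}$. Telescope the product along a path attaining $\bar\beta_{ab}$ and apply \eqref{eq:super}. This gives $\bar\beta_{ab}\le\beta_{ab}+C\mathsf d\bar\beta_{ab}^{1/2}$, and hence $\bar\beta_{ab}^{1/2}\le\beta_{ab}^{1/2}+C\mathsf d$. By \eqref{eq:beta},
\[
|h|\le1+C\max_{e'}\,\mathsf d\,(n\bar\beta_{e'}/\beta_{e'})^{1/2}\le C(1+n\mathsf d^2).
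\]
The theorem follows. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:lan}}

We expand the likelihood with some hidden states revealed and then show that they can be hidden again. This approach to information loss goes back to Le Cam and Yang \cite{LY}.

Let $\theta(v)$ have coordinates $\tilde\theta_e+\beta_e^{1/2}v_e$. Let $\Lambda_k(v)$ be the likelihood ratio of $\theta(v)$ to $\tilde\theta$ for $(Y_1^k,X_k)$ given $X_0$. Write $\tE_a$ for expectation when $X_0=a$. Put $m=\bar S$ if the first alternative in \ref{a2} holds, and $m=1$ otherwise.

\begin{lemma}\label{lem:block}
For $k\ge m$ there is a vector $V=V(X_0,Y_1^k,X_k)$ with the following property. If $\theta(v)\in\Theta$, $|v|\le c$ and $k|v|^2\le B$, then $\Lambda_k(v)=1+v^\top V+R(v)$, where $\tE_aV=0$, $\tE_aR(v)=0$, and
\[
\tE_aV_e^2\le Ck,\quad\tE_aV_e^4\le C(k^2+k/\beta_e),\quad\tE_aR(v)^2\le C_Bk^2|v|^4,\quad\tE_a\Lambda_k(v)^2\le C_B .
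\]
\end{lemma}

\begin{proof}
First let $m\le k<2m$. Fix the endpoints $a,b$ and put $w=W((a,0),(b,k))$. There is a path $x_0^*,\dots,x_k^*$ from $a$ to $b$ of weight at least $cw$. For $m=\bar S$, extend an optimal path by the closed paths of Lemma~\ref{lem:chain}(c). For $m=1$, use the direct step, \ref{a2} and \eqref{eq:beta}.

Let $g_*(y)=\prod_{t=1}^kg_{x_t^*}(y_t)$ and $\|f\|_*=(\int f^4g_*^{-3}\,d\mu^k)^{1/4}$. This norm is multiplicative on tensor products. Let $K_v(y)$ be the density of $(Y_1^k,X_k)$ at $(y,b)$, given $X_0=a$, under $\theta(v)$. Since $K_0\ge cwg_*$,
\begin{equation}\label{eq:norm}
\int|f/K_0|^jK_0\,d\mu^k\le Cw^{1-j}\|f\|_*^j,\qquad j=2,4 .
\end{equation}

The function $K_v$ is a sum, over boundedly many paths, of a weight times a product of emission densities. Each factor of the weight is affine in $v$, and has the form $\tilde q_{xx'}+O(|v|\beta_{xx'}^{1/2})$ with $\tilde q_{xx'}\le\beta_{xx'}^{1/2}$. By \eqref{eq:super}, the product of the $\beta_{xx'}$ along the path is at most $w$. So the weight is a polynomial in $v$ with coefficients $O(w^{1/2})$. Expanding the emission densities by \eqref{eq:smooth}, we get
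\[
K_v=K_0+v^\top\dot K+K'_v,\qquad\|\dot K_e\|_*\le Cw^{1/2},\qquad\|K'_v\|_*\le Cw^{1/2}|v|^2 .
\]
When $m=1$, this uses only the case $x=a$ of \eqref{eq:smooth}.

We also have $\|\dot K_e\|_*\le Cw\beta_e^{-1/2}$. Indeed, differentiating the entry $e$ replaces its factor by $\beta_e^{1/2}=\beta_e\cdot\beta_e^{-1/2}$, while differentiating a reference entry or an emission density gives a term of order at most $w$. Hence $\|\dot K_e\|_*^4\le Cw^3/\beta_e$. Applying \eqref{eq:norm} and summing over $b$ proves the bounds for $V=\dot K/K_0$ and $R(v)=K'_v/K_0$. The means vanish because $\tE_a\Lambda_k(v)=1$ and $\tilde\theta$ is an interior point.

For general $k$, split the block into short blocks with lengths in $[m,2m)$. Let $1+\xi_i=1+v^\top U_i+R_i$ be their likelihood ratios, and put $P_i=\prod_{j\le i}(1+\xi_j)$. Then $\Lambda_k(v)$ is the conditional expectation of the full product given $(X_0,Y_1^k,X_k)$. Define $V$ as the same conditional expectation of $\sum_iU_i$.

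The $\xi_i$ are martingale differences with conditional variances at most $C|v|^2$. So $\tE_a(P_i-1)^2\le C_Bk|v|^2$. The full product equals
\[
1+v^\top\sum_iU_i+\sum_iR_i+\sum_i(P_{i-1}-1)\xi_i .
\]
The second moment bounds follow from orthogonality and Jensen's inequality. The fourth moment bound follows from Rosenthal's inequality \cite[Theorem 2.12]{HH}.
\end{proof}

Let $M\equiv1\pmod r$ with $M\sim\log^2n$. Divide $1,\dots,n$ into $\lfloor n/M\rfloor$ long blocks of length $M$, extending the last one to $n$. Let $\R$ be the $\sigma$-field generated by $Y_1^n$, $X_0$ and the hidden states at the ends of the long blocks. Write $\Lambda^{(j)}(v)$, $V_j$ and $R_j(v)$ for the quantities of Lemma~\ref{lem:block} in the $j$th long block. For $k=M$, set
\[
J_{n,a}=M^{-1}\tE_a(V_\G V_\G^\top).
\]
These matrices are bounded and nonnegative definite.

\medskip\noindent\emph{Step 1: Bound the information from below.}
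Fix $v$ with $|v|=1$ and choose $e$ with $|v_e|=1$. Start the chain from $\nu$, and let $T$ be the block sum over $Y_1^M$ of the statistic for $e$ in Lemma~\ref{lem:stat}. Under $\tilde\theta$ it has mean zero and variance at most $CM\beta_e$.

By Lemma~\ref{lem:block}, the derivative of $\EE_{\theta(tv)}T$ at $t=0$ is $\sum_a\nu_a\tE_a(T\,v^\top V)$. By \eqref{eq:drift} and the stationarity of $\nu$, its absolute value is at least
\[
\lfloor M/L\rfloor L\,(c_0-c_0\eta/8)\,\beta_e^{1/2}\ge cM\beta_e^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\sum_a\nu_a\tE_a(v^\top V)^2\ge cM$. Hence $\sum_aJ_{n,a}\ge cI$.

Let $\hat\nu_a$ be $n^{-1}\sum_tu_a(Y_t)$, truncated to $[0,1]$. Then $\hat\nu_a-N_a/n\to0$ in $\tP$-probability. Define
\[
J'_n=\sum_a\hat\nu_aJ_{n,a},\qquad J_n=\sum_a\max(\hat\nu_a,\eta)J_{n,a}.
\]
The matrix $J_n$ has the properties stated in the theorem, and $J_n-J_n'=o_P(1)$ on $\Omega_n$.

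\medskip\noindent\emph{Step 2: Remove the revealed states from the score.}
Let $U=n^{-1/2}\sum_iU_{i,\G}$, where the sum runs over all the short blocks inside the long blocks. Then $\tE(U\mid\R)=n^{-1/2}\sum_jV_{j,\G}$. Put $\Delta_n=\tE(U\mid Y_1^n)$, which is bounded in $L^2(\tP)$. We claim that
\begin{equation}\label{eq:score}
\tE\,\bigl|\tE(U\mid\R)-\Delta_n\bigr|\to0 .
\end{equation}
By orthogonality, the short blocks within distance $\log^{3/2}n$ of a revealed state contribute to $U$ a term with second moment $O(\log^{3/2}n/M)=o(1)$.

Consider any other short block. Let $X'$ be the pair of states at its ends, and let $X_s,X_{s'}$ be the nearest revealed states on either side. By Theorem~\ref{thm:forget} and the conditional Markov property, the law of $(X_s,X',X_{s'})$ given $Y_1^n$ is within $C\exp(-c\log^{3/2}n)$ of the product of its three marginals, in expected total variation. A bound of the same form therefore holds for the distance between the laws of $X'$ given $\R$ and given $Y_1^n$. Since $U_i$ is a function of $(X',Y_1^n)$ with $\tE|U_i|^2\le C$, the Cauchy--Schwarz inequality gives
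\[
\tE\bigl|\tE(U_i\mid\R)-\tE(U_i\mid Y_1^n)\bigr|\le C\exp(-c\log^{3/2}n).
\]
Summing over at most $n$ short blocks proves \eqref{eq:score}.

\medskip\noindent\emph{Step 3: Expand the likelihood with the revealed states.}
In this step, stochastic orders refer to $\tP$. By \eqref{eq:beta}, a parameter with bounded $h$ has the form $\theta(v)$ with $\sqrt n\,v$ bounded and $\sqrt n\,v_\G=h_\G+o(1)$. Let $v'$ be $v$ with its regular coordinates set to zero. Put
\[
y_j=\Lambda^{(j)}(v')-1,\qquad x_j=\Lambda^{(j)}(v)-\Lambda^{(j)}(v')=v_\G^\top V_{j,\G}+R_j(v)-R_j(v').
\]
The parameter $\theta(v')$ differs from $\tilde\theta$ only in the transition matrix, and by $O(1/n)$. Coupling the two chains gives $\tE\sum_j|y_j|=O(1)$.

The $R_j$ are martingale differences with $\sum_j\tE R_j^2=O(M/n)$. For regular $e$,
\[
n^{-2}\sum_j\tE V_{j,e}^4\le C\{M/n+1/(n\beta_e)\}\to0 .
\]
It follows that $\max_j|x_j|=o_P(1)$. It also follows that $n^{-1}\sum_jV_{j,\G}V_{j,\G}^\top$ differs by $o_P(1)$ from the sum of the conditional means of its terms given the starting states. By Lemma~\ref{lem:chain}(d), that sum is $J_n'+o_P(1)$. Together with \eqref{eq:score}, this gives
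\[
\prod_j(1+x_j)=Z_n(h)+o_P(1),\qquad Z_n(h):=\exp\bigl(h_\G^\top\Delta_n-\tfrac12h_\G^\top J'_nh_\G\bigr).
\]
Write $1+x_j+y_j=(1+x_j)\{1+y_j/(1+x_j)\}$. Since $\sum_j|y_j|=O_P(1)$ and $\max_j|x_j|=o_P(1)$, the product of the second factors is $\prod_j(1+y_j)+o_P(1)$. Therefore
\begin{equation}\label{eq:prod}
\prod_j\Lambda^{(j)}(v)=Z_n(h)\prod_j\Lambda^{(j)}(v')+o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: Return to the observed likelihood.}
Each factor of the two products in \eqref{eq:prod} has conditional second moment $1+O(M/n)$, so both products are bounded in $L^2(\tP)$. Their conditional expectations given $Y_1^n$ are $p_{\theta(v)}/\tilde p$ and $p_{\theta(v')}/\tilde p$. In particular, for each $R$,
\begin{equation}\label{eq:chi}
\sup_{|h|\le R}\tE(p_\theta/\tilde p)^2\le C_R .
\end{equation}
The variable $Z_n(h)$ is a function of $Y_1^n$, and is bounded on $\{|\Delta_n|\le K\}$. On that event, the remainder in \eqref{eq:prod} tends to zero in $L^1$. We may therefore condition on $Y_1^n$, and obtain
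\[
p_\theta/\tilde p=Z_n(h)\,p_{\theta(v')}/\tilde p+o_{\tP}(1).
\]
Apply this also to $\theta^\circ$, which has the same $v'$ and has $h_\G=0$. The two relations give
\begin{equation}\label{eq:lantilde}
p_\theta/\tilde p=Z_n(h)\,p_{\theta^\circ}/\tilde p+o_{\tP}(1).
\end{equation}
By \eqref{eq:dom}, the remainder is negligible under $\PP_0$ as well, and $\Delta_n$ is tight under $\PP_0$. Multiply by $\tilde p/p_{\theta_0}$, which has $\PP_0$-mean one, and replace $J'_n$ by $J_n$ on $\Omega_n$. This proves \eqref{eq:lan}. \hfill$\square$

\subsection*{Proof of Corollaries \ref{cor:rate} and \ref{cor:shape}}

By passing to subsequences, we may assume that $Q_0$ is settled. We adapt the proof of \cite[Theorem 10.1]{vdV}. Let $\bar\Pi_n$ be the prior law of the free coordinates of $h$, multiplied by a constant so that its density is $\{1+o(1)\}\omega_n(h)$ uniformly on bounded sets, where
\[
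\omega_n(h)=\prod_e\Bigl(\frac{z_e+h_e}{z_e+1}\Bigr)^{\alpha_e-1}1\{z_e+h_e>0\}
\]
and the product runs over the free transition coordinates. This is possible because the reference entries of $Q_0$ are at least $1/S$.

Uniformly in $z_e\ge0$, each factor of $\omega_n$ has integral at least $c$ over $[0,1]$, has integral at most $CR^{\max(\alpha_e,1)}$ over $[-R,R]$ for $R\ge1$, and is uniformly integrable on bounded sets. The density of $\bar\Pi_n$ is at most $C\omega_n$ for $|h|\le c\sqrt n$, and its total mass is at most a power of $n$. Hence $\bar\Pi_n(|h|\le R)\le CR^C$ for all $R\ge1$.

Put $L_n(h)=p_\theta/p_{\theta_0}$, and let $L'_n(h)$ be the main term in \eqref{eq:lan}. We record three facts.

First, for the tests of Theorem~\ref{thm:test},
\[
\EE_0\Bigl\{(1-\phi_n)\int_{|h|>R}L_n\,d\bar\Pi_n\Bigr\}\le C\int_{|h|>R}e^{-c|h|^{1/2}}\,d\bar\Pi_n .
\]
The right side tends to zero as $R\to\infty$, uniformly in $n$, and the level of the tests on $\Omega_n$ is arbitrarily small.

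Second, on the event $\{\tilde p/p_{\theta_0}\le K,\ |\Delta_n|\le K\}$, inequality \eqref{eq:chi} bounds $L_n(h)$ and $L_n'(h)$ in $L^2(\PP_0)$, uniformly over $|h|\le R$. This event has probability close to one for large $K$. Since \eqref{eq:lan} holds along every bounded sequence, Fubini's theorem gives
\begin{equation}\label{eq:int}
\int_{|h|\le R}|L_n-L_n'|\,d\bar\Pi_n=o_P(1)\ \text{ on }\Omega_n,\qquad\int_{|h|\le R}L_n^2\,d\bar\Pi_n=O_P(1).
\end{equation}

Third, if all coordinates of $h$ lie in $[0,1]$, every transition probability of $\theta^\circ$ is at least $1-C/n$ times its true value. So $p_{\theta^\circ}\ge cp_{\theta_0}$, and $\int_{|h|\le1}L_n'\,d\bar\Pi_n$ is bounded away from zero in probability. By \eqref{eq:int}, the same is true on $\Omega_n$ of the normalizing constant $\int L_n\,d\bar\Pi_n$.

The first and third facts give posterior contraction. For the lower bound on the spread, apply the Cauchy--Schwarz inequality and \eqref{eq:int} to the sets $\{|h|\le R,\ |h_e-t|\le1/M_n\}$, whose $\bar\Pi_n$-measure tends to zero uniformly in $t$.

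If $h\to0$, then \eqref{eq:chi} and \eqref{eq:lantilde} show that the laws of $Y_1^n$ under $\theta$ and $\theta^\circ$ merge in total variation. The laws under $\theta^\circ$ and $\theta_0$ merge by coupling, because their transition matrices differ by $o(1/n)$. This proves Corollary~\ref{cor:rate}.

The three facts also show that on $\Omega_n$, as $n\to\infty$ and then $R\to\infty$, the posterior is approximated in total variation by the law with density proportional to $L_n'\omega_n1\{|h|\le R\}$. This density factorizes over the regular and sparse coordinates. Its regular marginal is the law in Corollary~\ref{cor:shape}, restricted to a cube. The restriction is negligible for large $R$, since $J_n\ge cI$, $\Delta_n$ is tight, and the integrals of $\omega_n$ grow polynomially. \hfill$\square$

\subsection*{Proof of Corollary \ref{cor:bvm}}

A reference entry always satisfies $nq_{0,ab}^2/q^*_{0,ab}\ge n/S^2$. For the other entries,
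\[
z_e^2=\frac{nq_{0,e}^2}{q^*_{0,e}+1/n},\qquad\frac{nq_{0,e}^2}{q^*_{0,e}}\le nq^*_{0,e}.
\]
So \eqref{eq:crit} is equivalent to $z_e\to\infty$ for all free transition coordinates.

\medskip\noindent\emph{Sufficiency.}
Under \eqref{eq:crit}, every free coordinate of a settled subsequence is regular, and $\omega_n\to1$ uniformly on bounded sets. Corollary~\ref{cor:shape} and the polynomial bound on the integrals of $\omega_n$ give the approximation by $N(J_n^{-1}\Delta_n,J_n^{-1})$.

\medskip\noindent\emph{Necessity.}
If \eqref{eq:crit} fails, then along a settled subsequence some free coordinate has $z_e\le z<\infty$. By Corollary~\ref{cor:rate} and \ref{a4}, there are $R,\varepsilon>0$ such that the following holds with probability at least $\eta/2$, within $\Omega_n$, for large $n$. The posterior of $h_e$ gives mass at least $3/4$ to $[-R,R]$, and at most $1/4$ to every interval of length $2\varepsilon$.

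A normal law within $1/8$ of such a distribution has its mean in $[-R,R]$ and standard deviation at least $\varepsilon$. It therefore gives mass at least $\Phi(-(R+z)/\varepsilon)$ to $(-\infty,-z)$, where $\Phi$ is the standard normal distribution function. The posterior gives this half-line no mass. So its distance from the normal distributions is not $o_P(1)$ on $\Omega_n$.

\medskip\noindent\emph{The case $D=o(n)$.}
By \eqref{eq:D}, $\operatorname{Var}_0(N_a)\le Cn(1+D)$. Thus $N_a/n$ is within $o_P(1)$ of its mean, which is at least $\eta-o(1)$ by \ref{a4}. The event $\Omega_n$ defined with $\eta/2$ then has probability tending to one, and this change alters $J_n$ by $o_P(1)$. Hence the restriction to $\Omega_n$ can be dropped. Moreover, $J_n$ and $J_n'$ are within $o_P(1)$ of the same deterministic matrix.

Take a subsequence along which $(\Delta_n,J_n)$ converges in $\PP_0$-law to $(\Delta,J)$, with $J$ constant. Fix $h$ supported on the free coordinates, so that $\theta^\circ=\theta_0$. By \eqref{eq:lantilde} and \eqref{eq:chi}, with $Z_n=Z_n(h)$,
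\[
\EE_0(Z_n1\{Z_n\le K\})=\PP_\theta(Z_n\le K)+o(1),\qquad\PP_\theta(Z_n>K)\le C\,\tP(Z_n>K)^{1/2}.
\]
Letting $n\to\infty$ and then $K\to\infty$ gives $\EE\exp(h^\top\Delta-\frac12h^\top Jh)=1$. This holds for every such $h$, so $\Delta\sim N(0,J)$. \hfill$\square$

\end{document}
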